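# Armijo stepsizes and generic linear convergence of a Bregman subgradient extragradient scheme in $\mathbb R^d$ under Lusin's condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jolaoso and Aphane proved weak convergence of a Bregman subgradient extragradient method for non-Lipschitz variational inequalities under the hypothesis that its Armijo stepsizes stay away from zero. We ask when this hypothesis is true, working in $\mathbb R^d$ with a strongly convex $C^2$ kernel.

Let $A$ be continuous and monotone. We show that the stepsizes are bounded below, uniformly over bounded sets of starting points, for every feasible set and almost every solvable translated and tilted problem, if and only if $I+A$ maps null sets to null sets (Lusin's condition (N)). The convergence is then linear.

Next let $A$ be continuous and pseudo-monotone, with $d\ge2$. Suppose that, off the zeros of $A$, the length $\|A\|$ is locally Lipschitz and $I+A/\|A\|$ satisfies (N). We prove linear convergence on almost every affine image of the feasible set that contains a solution and no zero of $A$.

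The second theorem covers operators that are nowhere differentiable. We also give a monotone operator without (N) for which the convergence is sublinear for almost every right-hand side and starting point.

**MSC:** 65K15; 47H05; 49J40; 53C17

**Keywords:** Pseudo-monotone; Extragradient method; Line search; Bregman distance; Lusin's condition; Heisenberg group

## 1 Introduction

Let $C\subset\mathbb R^d$ be nonempty, closed and convex, and let $A:\mathbb R^d\to\mathbb R^d$ be continuous. The variational inequality asks for a point $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$

Its solution set is written $VI(C,A)$.

The extragradient method of Korpelevich [12] solves (1.1), for monotone Lipschitz $A$, with two projections per iteration. Censor, Gibali and Reich [3] replaced the second one by a projection onto a half-space. Khobotov [10] chose the stepsize by backtracking, and Denisov, Semenov and Chabak [4] used backtracking to treat non-Lipschitz operators.

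Jolaoso and Aphane [9] combined these devices with Bregman projections for pseudo-monotone operators. Their stepsize $\alpha_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ whose trial point $y_n$ satisfies

$$\alpha_n\|Ax_n-Ay_n\|\le\mu\|x_n-y_n\|.\tag{1.2}$$

Their weak convergence theorem [9, Theorem 3.5] assumes that

$$\liminf_{n\to\infty}\alpha_n>0.\tag{1.3}$$

If $A$ is $L$-Lipschitz, then $\alpha_n\ge\min\{\gamma,l\mu/L\}$ and (1.3) is automatic. The method, however, is meant for operators that are not Lipschitz. This raises a question.

*For which non-Lipschitz operators does (1.3) hold, and how fast is the method then?*

In finite dimensions (1.3) is not needed for convergence itself (Lemma 3.2). It governs the cost of the line search and the rate. The lower bounds on backtracking stepsizes that we know of assume some Lipschitz property. Recent examples are local Lipschitz continuity in Shen and Kılınç-Karzan [16] and the $(L_0,L_1)$-condition in Greenberg and Loizou [7]. The classical linear rates, as in Tseng [18], assume Lipschitz continuity together with an error bound.

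That regularity at the solution holds for almost every perturbation of a problem goes back to Spingarn and Rockafellar [17] for smooth data. Drusvyatskiy, Ioffe and Lewis [5] proved such results for semialgebraic data. Our operators need not be locally Lipschitz or semialgebraic, and no error bound is assumed.

We answer the question for almost every problem in $\mathbb R^d$, with a strongly convex $C^2$ kernel. The deciding property is Lusin's condition (N).

* Let $A$ be continuous and monotone, and consider the solvable problems $VI(C+v,A-q)$. The stepsizes are bounded below, uniformly over bounded sets of starting points, for every $C$ and almost every $(v,q)$, exactly when $I+A$ satisfies (N). Accuracy $\varepsilon$ then costs $O(\log(1/\varepsilon))$ evaluations of $A$ (Theorem 3.5).
* Let $A$ be continuous and pseudo-monotone, with $d\ge2$. Off the zeros of $A$, let $\|A\|$ be locally Lipschitz and let $I+A/\|A\|$ satisfy (N). The method converges linearly on almost every affine image of $C$ that contains a solution and no zero of $A$. If moreover $C$ has a $C^2$ boundary and $\gamma$ avoids a countable set, each run satisfies (1.3) or converges superlinearly (Theorem 3.8).

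The monotone case uses the theorems of Minty [15] and Mignot [14]; see also Alberti and Ambrosio [1]. The idea of applying a Sard theorem to a product of two graphs is taken from [5].

The pseudo-monotone case is different, because the direction of $A$ may be differentiable nowhere. Vittone's Rademacher theorem in the Heisenberg group [19] supplies a weaker expansion, which is useful only for points approaching the solution along paraboloids. We show that the half-space step forces this kind of approach, apart from iterations at which a suitable measure of the error drops superlinearly.

## 2 Preliminaries

The norm is Euclidean and $|S|$ is the outer Lebesgue measure of $S$. We write $P_C$ for the metric projection and $N_C$ for the normal cone.

An operator $A$ is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. In that case $\langle Ax,y-x\rangle$ and $\langle Ay,x-y\rangle$ are never both positive. If $A$ is also continuous, $VI(C,A)$ is closed and convex [9, Lemma 2.4].

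Let $f\in C^2(\mathbb R^d)$ satisfy $\nabla^2f\succeq I$, and put
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
Then $D_f(x,y)\ge\frac12\|x-y\|^2$. On bounded sets, $\nabla f$ is Lipschitz and $D_f(x,y)=O(\|x-y\|^2)$. The Bregman projection $\Pi_C(\nabla f^*(w))$ is the minimizer of $f-\langle w,\cdot\rangle$ over $C$. It is a nonexpansive function of $w$.

**Definition 2.1** A map from an open subset of $\mathbb R^d$ to $\mathbb R^d$ *satisfies (N)* if it sends null sets to null sets.

Maps that are locally Lipschitz off a countable set satisfy (N). So do continuous maps in $W^{1,s}_{\rm loc}$ with $s>d$ [13].

**Lemma 2.2**

(i) ([14, 15]) *If $A:\mathbb R^d\to\mathbb R^d$ is continuous and monotone, then $A$ is differentiable almost everywhere, and $I+A$ is a homeomorphism of $\mathbb R^d$ with nonexpansive inverse.*

(ii) (Rademacher's theorem and the area formula) *A Lipschitz map $\Psi:\mathbb R^k\to\mathbb R^k$ is differentiable almost everywhere. For measurable $S$, the set $\Psi(S)$ is null if and only if $\det\Psi'=0$ almost everywhere on $S$.*

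**Lemma 2.3** *Let $\mathfrak m$ be a locally finite Borel measure of full support on a separable, locally compact metric space $X$. For a map $\Psi:X\to\mathbb R^k$ put*
$$\Theta(\xi)=\limsup_{r\to0}\frac{|\Psi(B(\xi,5r))|}{\mathfrak m(B(\xi,r))}.$$
*Then $\Psi(S)$ is null if $\Theta=0$ on $S$. It is also null if $\Theta<\infty$ on $S$ and $\mathfrak m(S)=0$.*

*Proof* Suppose that $\Theta<K$ on a subset $S'$ of an open set $O$. The $5r$-covering lemma [8, Theorem 1.2] gives disjoint balls $B(\xi_i,r_i)\subset O$ such that the balls $B(\xi_i,5r_i)$ cover $S'$ and $|\Psi(B(\xi_i,5r_i))|\le K\mathfrak m(B(\xi_i,r_i))$. Hence $|\Psi(S')|\le K\mathfrak m(O)$. Both assertions follow by countable decomposition and outer regularity. □

For $m\ge1$, the *Heisenberg group* $\mathbb H$ is $\mathbb R^m\times\mathbb R\times\mathbb R^m$ with the product
$$(z_0,t_0,p_0)(z,t,p)=(z_0+z,\ t_0+t+\langle p_0,z\rangle,\ p_0+p).$$
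For $\xi=(z,t,p)$ and $\xi'=(z+\Delta z,t+\Delta t,p+\Delta p)$ we have
$$\xi^{-1}\xi'=(\Delta z,\ \Delta t-\langle p,\Delta z\rangle,\ \Delta p).\tag{2.1}$$

Lebesgue measure is invariant under left and right translations. The dilations are $(z,t,p)\mapsto(rz,r^2t,rp)$. Put $[(z,t,p)]=\|z\|+|t|^{1/2}+\|p\|$, and fix a left-invariant distance comparable to $[\xi^{-1}\xi']$. Finally, let
$$\mathcal K=\{(z,t,p):\langle p,z\rangle<t<0\}.$$

**Lemma 2.4** (Vittone [19]) *Let $\Gamma_0\subset\mathbb H$ be nonempty, with $\xi^{-1}\xi'\notin\mathcal K$ for all $\xi,\xi'\in\Gamma_0$. Then $\Gamma_0$ lies in a closed set $\Gamma$ carrying a locally finite Borel measure $\mathfrak m$ with the following properties.*

(i) *There is $c>0$ such that $\mathfrak m(B(\xi,r))\ge cr^{m+2}$ for all $\xi\in\Gamma$ and $r>0$.*

(ii) *For $\mathfrak m$-almost every $\xi$ there is an $m$-dimensional subspace $\mathcal L_\xi\subset\mathbb R^{2m}$ such that, writing $\xi^{-1}\xi'=(z,t,p)$,*
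$$\operatorname{dist}((z,p),\mathcal L_\xi)=o([\xi^{-1}\xi'])\quad\text{as }\xi'\to\xi\text{ in }\Gamma.$$

*Proof* The sets $\mathbb V=\{(z,-\|z\|^2/2,-z)\}$ and $\mathbb W=\{(z,t,z)\}$ are complementary homogeneous subgroups, and $\mathbb V$ is horizontal of dimension $m$. A set is an *intrinsic Lipschitz graph* if, for some $\epsilon>0$, no two distinct points $\xi,\xi'$ of it have $\xi^{-1}\xi'$ in the cone
$$\{wv:\ w\in\mathbb W,\ v\in\mathbb V,\ [w]\le\epsilon[v]\}.$$
The set $\mathcal K$ is open and dilation invariant, and it contains $\mathbb V\setminus\{0\}$. By compactness it contains such a cone without its vertex. So $\Gamma_0$ is an intrinsic Lipschitz graph.

By [19, Theorem 1.5], $\Gamma_0$ extends to an intrinsic Lipschitz graph $\Gamma=\{w\phi(w):w\in\mathbb W\}$, where $\phi:\mathbb W\to\mathbb V$. Let $\mathfrak m$ be the image on $\Gamma$ of Lebesgue measure on $\mathbb W$. By [19, Theorem 1.1], for $\mathfrak m$-almost every $\xi$ the blow-ups of $\xi^{-1}\Gamma$ converge, locally uniformly as graphs over $\mathbb W$, to a homogeneous subgroup of codimension $m$ containing the $t$-axis. This gives (ii).

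Assertion (i) is standard; compare [6]. Left translations act on $\mathbb H/\mathbb V\cong\mathbb W$ by volume-preserving affine maps, so we may take $\xi=0$. The cone condition then gives $[\phi(w)]=O([w])$, and $\{w\in\mathbb W:[w]<r\}$ has measure proportional to $r^{m+2}$. □

## 3 Main results

We use the following assumptions.

* (A1) $C\subset\mathbb R^d$ is nonempty, closed and convex.
* (A2) $A:\mathbb R^d\to\mathbb R^d$ is continuous and pseudo-monotone.
* (A3) $f\in C^2(\mathbb R^d)$, $\nabla^2f\succeq I$, $\gamma>0$ and $l,\mu\in(0,1)$.

The algorithm is run only on problems that have a solution.

For $x\in\mathbb R^d$ and $\alpha>0$, the *trial point* $y$ and its *normal* $\zeta$ are
$$y=\Pi_C\big(\nabla f^*(\nabla f(x)-\alpha Ax)\big),\qquad\zeta=\frac{\nabla f(x)-\nabla f(y)}{\alpha}-Ax\in N_C(y).\tag{3.1}$$
The step $\alpha$ is *accepted* at $x$ if $\alpha\|Ax-Ay\|\le\mu\|x-y\|$, and *rejected* otherwise.

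**Algorithm 3.1** ([9]) Choose $x_1\in\mathbb R^d$. For $n\ge1$, perform two steps.

*Step 1:* Let $\alpha_n$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ that is accepted at $x_n$. Let $y_n,\zeta_n$ be given by (3.1).

*Step 2:* With $T_n=\{w:\langle\zeta_n,w-y_n\rangle\le0\}$, set
$$x_{n+1}=\Pi_{T_n}\big(\nabla f^*(\nabla f(x_n)-\alpha_nAy_n)\big).$$

In [9, (3.4)] the term $\alpha_nAx_n$ is misprinted as $\alpha_nx_n$. We omit the stopping test: a run that reaches a solution stays there, with $\alpha_n=\gamma$.

We call the line search *stable* for a problem if $\inf\{\alpha_n:n\ge1,\ x_1\in B\}>0$ for every bounded set $B$.

For every solution $x^*$, [9, Lemma 3.4] gives
$$D_f(x^*,x_{n+1})\le D_f(x^*,x_n)-\tfrac{1-\mu}{2}\|x_n-y_n\|^2.\tag{3.2}$$
So stability means that $\alpha_1$ is bounded below when $x_1$ ranges over a bounded set. Also, $y_n$ is unchanged if $C$ is replaced by $T_n$ in (3.1). Nonexpansiveness therefore gives
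$$\|x_{n+1}-y_n\|\le\mu\|x_n-y_n\|.\tag{3.3}$$

**Lemma 3.2** *Assume (A1)–(A3). On a compact set containing no solution, all sufficiently small steps are accepted at all points. Every run converges to a solution.*

*Proof* Suppose that steps $\alpha_k\to0$ are rejected at points $x_k\to x$. The trial points $y_k$ are bounded, and
$$\mu\|x_k-y_k\|/\alpha_k<\|Ax_k-Ay_k\|.$$
Thus $y_k\to x$, and then both sides tend to zero. By (3.1), $\zeta_k\to-Ax$, so $x$ is a solution. This proves the first assertion.

By (3.2), a run is bounded and $x_n-y_n\to0$. If its closure contained no solution, then $\inf\alpha_n>0$. This would give $Ax_n+\zeta_n\to0$, so every cluster point would be a solution, a contradiction. Hence the closure contains a solution, and (3.2) shows that the run converges to it. □

The next lemma is a necessary condition for stability.

**Lemma 3.3** *Assume (A1)–(A3), let the line search be stable, and let $x^*$ be a solution. If $x^*\in\operatorname{int}C$, put $P=I$. If instead $C$ has interior points and a $C^2$ boundary through $x^*$, let $P$ be the orthogonal projection onto the tangent space at $x^*$. In either case*
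$$\|P(Ax-Ax^*)\|=O(\|x-x^*\|)\quad\text{as }x\to x^*.$$

*Proof* Start a run at $x$. By (3.2), $\|x-y_1\|=O(\|x-x^*\|)$. Stability and (3.1) give $\|Ax+\zeta_1\|=O(\|x-x^*\|)$. The bounded vector $\zeta_1$ is either zero or normal to $\partial C$ at $y_1$, so $\|P\zeta_1\|=O(\|y_1-x^*\|)$. Finally, $PAx^*=0$. □

Fix a solution $x^*$, and write
$$a=Ax^*,\qquad e(x)=\|x-x^*\|,\qquad\varrho(x)=e(x)+|\langle a,x-x^*\rangle|^{1/2}.$$
For $\rho=e$ or $\rho=\varrho$, consider two properties.

* $(\mathrm E_\rho)$ There is $K>0$ such that $\rho(y)\le K\|Ay+\zeta\|$ whenever $y\in C$, $\zeta\in N_C(y)$ and $e(y)+\|Ay+\zeta\|<1/K$.
* $(\mathrm L_\rho)$ There is $L\ge0$ such that $\|Ax-Ay\|\le L\|x-y\|+o(\rho(x)+\rho(y))$ as $x,y\to x^*$.

**Lemma 3.4** *Assume (A1)–(A3), $(\mathrm E_\rho)$ and $(\mathrm L_\rho)$. Fix $\bar\alpha>0$ with $\bar\alpha L<\mu$.*

(i) *The point $x^*$ is the only solution.*

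(ii) *If a step $\alpha\le\min\{\gamma,\bar\alpha\}$ is rejected at $x$, with trial point $y$, then, uniformly in $\alpha$,*
$$\|x-y\|/\alpha+\rho(y)+e(x)=o(\rho(x))\quad\text{as }x\to x^*.$$

(iii) *For each $\underline\alpha>0$ there is $\theta<1$ such that $D_f(x^*,x_{n+1})\le\theta D_f(x^*,x_n)$ for all large $n$ with $\alpha_n\ge\underline\alpha$.*

*Proof* (i) By $(\mathrm E_\rho)$, the point $x^*$ is isolated in the convex set $VI(C,A)$.

(ii) Every trial point at $x^*$ equals $x^*$. By nonexpansiveness, $y\to x^*$ as $x\to x^*$, uniformly in $\alpha\le\gamma$. Put $u=\|x-y\|$ and $s=\rho(x)+\rho(y)$. Rejection gives
$$\mu u/\alpha<\|Ax-Ay\|\le\bar\alpha L\,u/\alpha+o(s).$$
Thus $u/\alpha$ and $\|Ax-Ay\|$ are $o(s)$. By (3.1), $\|Ay+\zeta\|=o(s)$, and $(\mathrm E_\rho)$ gives $\rho(y)=o(s)$. Hence $s=O(\rho(x))$. It remains to note that $e(x)\le u+\rho(y)$.

(iii) Acceptance and (3.1) give
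$$\|Ay_n+\zeta_n\|=O(\|x_n-y_n\|/\alpha_n).\tag{3.4}$$
If $\alpha_n\ge\underline\alpha$, then $(\mathrm E_\rho)$ yields $e(x_n)=O(\|x_n-y_n\|)$. Now apply (3.2). □

We can now settle the monotone case.

**Theorem 3.5** *Let $A:\mathbb R^d\to\mathbb R^d$ be continuous and monotone, and assume (A3). The following statements are equivalent.*

(a) *The map $I+A$ satisfies (N).*

(b) *For every nonempty closed convex set $C$, and almost every $(v,q)\in\mathbb R^{2d}$ with $VI(C+v,A-q)\ne\emptyset$, the line search is stable for that problem.*

(c) *Statement (b) holds when $C$ is the closed unit ball.*

*If they hold, then for every $C$ and almost every such $(v,q)$ the solution $x^*$ is unique, $A$ is differentiable at $x^*$, and every run satisfies*
$$\liminf_{n\to\infty}\alpha_n\ge\min\Big\{\gamma,\frac{l\mu}{\|A'(x^*)\|}\Big\},\qquad\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}<1.$$
*In particular, the run reaches $\|x_n-x^*\|\le\varepsilon$ after $O(\log(1/\varepsilon))$ evaluations of $A$.*

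*Proof* Let $J=(I+A)^{-1}$, and define a Lipschitz map on $\mathbb R^{2d}$ by
$$\Psi(w,\omega)=(Jw-P_C\omega,\ w-Jw+\omega-P_C\omega).$$
If $y\in C+v$ and $\zeta\in N_{C+v}(y)$, then
$$\Psi(y+Ay,\ y-v+\zeta)=(v,\ Ay+\zeta).\tag{3.5}$$
Every pair $(w,\omega)$ arises in this way. So the solutions of the problem $(v,q)$ are the points $Jw$ with $\Psi(w,\omega)=(v,q)$ for some $\omega$.

*Claim 1: (a) implies (b) and the further conclusions.* Let $S$ be the null set on which $A$ is not differentiable. By (a), the set $(I+A)(S)\times\mathbb R^d$ is null. By Lemma 2.2, almost every $(v,q)$ lies outside the image of this set under $\Psi$, and also outside the image of the set where $\Psi'$ is singular or does not exist.

Fix such a pair, a preimage $(w,\omega)$, and $x^*=Jw$. Then $A$ is differentiable at $x^*$, so $(\mathrm L_e)$ holds with $L=\|A'(x^*)\|$.

If $e(y)+\|Ay-q+\zeta\|$ is small, the argument of $\Psi$ in (3.5) is close to $(w,\omega)$. Since $\Psi'(w,\omega)$ is invertible and $J$ is nonexpansive,
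$$e(y)\le\|y+Ay-w\|=O(\|Ay-q+\zeta\|).$$
This is $(\mathrm E_e)$ for the perturbed problem.

For $\rho=e$, the conclusion of Lemma 3.4(ii) is impossible when $x\ne x^*$ is close to $x^*$. So, given $\bar\alpha<\mu/L$, every step $\alpha\le\min\{\gamma,\bar\alpha\}$ is accepted throughout a neighborhood of $x^*$. Lemmas 3.2 and 3.4(i) now give stability and the bound on $\liminf\alpha_n$. Lemma 3.4(iii) gives the linear rate, and each iteration uses a bounded number of evaluations.

*Claim 2: if (a) fails, then (c) fails.* There is a null Borel set whose image under $I+A$ has positive measure. By Lemma 2.2(ii), applied to $J$, the set
$$W=\{w:J'(w)\text{ exists and is singular}\}$$
has positive measure. Let $C$ be the unit ball. Let $\mathcal B$ consist of the pairs $(w,\omega)$ with $w\in W$ such that

* $\|\omega\|>1$ and $J'(w)\omega\ne0$, or
* $\|\omega\|<1$ and $J'(w)=0$.

By Fubini's theorem, $|\mathcal B|>0$.

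We check that $\Psi'$ is invertible on $\mathcal B$. Put $B=J'(w)$ and $Q=P_C'(\omega)$. A vector $(k,k')$ in the kernel of $\Psi'$ satisfies
$$Bk=Qk'=:h,\qquad(k-h)+(k'-h)=0.$$
In the second case $B=0$ and $Q=I$, so $k=k'=0$.

In the first case, $\|\omega\|Q$ is the orthogonal projection onto $\omega^\perp$. Hence $\langle h,k'-h\rangle=(\|\omega\|-1)\|h\|^2$, while $\langle h,k-h\rangle\ge0$ by monotonicity of $A$. Therefore $h=0$. It follows that $k=-k'$ is a multiple of $\omega$ with $Bk=0$, so $k=k'=0$. By Lemma 2.2(ii), $|\Psi(\mathcal B)|>0$.

Now take $(v,q)=\Psi(w,\omega)$ with $(w,\omega)\in\mathcal B$. Put $x^*=Jw$, and choose $0\ne k\in\ker B$. The points $x^s=J(w+sk)$ satisfy
$$x^s-x^*=o(s),\qquad Ax^s-Ax^*=sk+o(s).$$
The operator $P$ of Lemma 3.3 is the projection onto $\omega^\perp$ in the first case and the identity in the second. In both cases $Pk\ne0$. By that lemma, the line search is not stable.

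Since (b) implies (c), the proof is complete. □

We turn to pseudo-monotone operators, with $d=m+1\ge2$. Subtracting a constant vector can destroy pseudo-monotonicity, so we perturb only the feasible set. Put
$$U=\{x:Ax\ne0\},\qquad\nu=A/\|A\|,\qquad F=I+\nu\quad\text{on }U.$$
We say that $\nu$ is *parabolically differentiable* at $x\in U$ if there is a matrix $S$ such that, as $x'\to x$,
$$\nu(x')=\nu(x)+S(x'-x)+o\big(\|x'-x\|+|\langle\nu(x),x'-x\rangle|^{1/2}\big).\tag{3.6}$$

In the next two proofs it suffices to work on $U_-=\{x:(Ax)_d<0\}$, because $2d$ such sets, in orthogonal coordinate systems, cover $U$. Write $x=(z,t)\in\mathbb R^m\times\mathbb R$. On $U_-$, the vector $Ax$ is a positive multiple of $(p(x),-1)$ for a continuous map $p$. Put
$$\Gamma_0=\{(x,p(x)):x\in U_-\}\subset\mathbb H,\qquad\pi(z,t,p)=(z,t).$$
The group $\mathbb H$ acts on $\mathbb R^d$ by the volume-preserving affine maps
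$$(z_0,t_0,p_0):(z,t)\mapsto(z_0+z,\ t_0+t+\langle p_0,z\rangle),$$
and $\pi(h\xi)=h\pi(\xi)$.

**Lemma 3.6** *Under (A2), $\nu$ is parabolically differentiable almost everywhere in $U$.*

*Proof* Let $\xi,\xi'\in\Gamma_0$ lie over $x,x'$, and write $\xi^{-1}\xi'=(z,t,p)$. By (2.1),
$$\langle(p(x),-1),x'-x\rangle=-t,\qquad\langle(p(x'),-1),x-x'\rangle=t-\langle p,z\rangle.$$
These numbers are not both positive, so $\xi^{-1}\xi'\notin\mathcal K$. Let $\Gamma$ and $\mathfrak m$ be given by Lemma 2.4.

The set $\pi(B(\xi,5r))$ lies in the image under $\xi$ of a box $\{\|z\|\le cr,\ |t|\le cr^2\}$. Its measure is therefore $O(r^{m+2})$. If $\mathcal L_\xi$ exists but does not project onto the whole $z$-space, then $|\pi(\Gamma\cap B(\xi,5r))|=o(r^{m+2})$.

By Lemma 2.3, for almost every $x\in U_-$ the space $\mathcal L_\xi$ exists and is the graph of a matrix $M$. Then $p-Mz=o(\|z\|+|t|^{1/2}+\|p\|)$. Absorbing $\|p\|$, we obtain
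$$p(x')-p(x)=Mz+o(\|z\|+|t|^{1/2})\quad\text{as }x'\to x.\tag{3.7}$$
Near $x$, the quantity $\|z\|+|t|^{1/2}$ is comparable to the gauge in (3.6). Since $\nu$ is a smooth function of $p$, (3.6) follows. □

**Lemma 3.7** *Assume (A1) and (A2), and let $F$ satisfy (N). For almost every invertible affine map $g$ of $\mathbb R^d$, every $x^*\in VI(gC,A)\cap U$ is a point of parabolic differentiability of $\nu$ and satisfies $(\mathrm E_e)$ for the set $gC$.*

*Proof* The conclusions are local. By intersecting $C$ with countably many balls, we may assume that it is compact.

*Claim 1: the formula $\mathfrak n(E)=|F(\pi(E))|$ defines a locally finite Borel measure on $\Gamma_0$, and $\liminf_{r\to0}r^{-m-2}\mathfrak n(B(\xi,r))>0$ at every point.*

For $x,x'\in U$, put $\Delta\nu=\nu(x')-\nu(x)$ and $\Delta F=F(x')-F(x)$. Since $\nu$ has unit length,
$$\langle\nu(x),x'-x\rangle=\langle\nu(x),\Delta F\rangle+\tfrac12\|\Delta\nu\|^2,$$
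$$\langle\nu(x'),x-x'\rangle=-\langle\nu(x'),\Delta F\rangle+\tfrac12\|\Delta\nu\|^2.$$
One of these numbers is nonpositive, so
$$\tfrac12\|\Delta\nu\|^2\le|\langle\nu(x),\Delta F\rangle|+\|\Delta\nu\|\,\|\Delta F\|.\tag{3.8}$$
In particular, $F$ is injective. By invariance of domain, it is a homeomorphism onto an open set. Thus $\mathfrak n$ is a locally finite Borel measure.

Consider the convex set
$$\mathcal P_r=F(x)+\{w:\|w\|\le r,\ |\langle\nu(x),w\rangle|\le r^2\}.$$
If $F(x')\in\mathcal P_r$, then (3.8) gives
$$\|\Delta\nu\|\le3r,\qquad\|x'-x\|\le4r,\qquad|\langle\nu(x),x'-x\rangle|\le6r^2.\tag{3.9}$$
For small $r$, the set $\mathcal P_r\cap F(U)$ is therefore compact. It is also nonempty and relatively open in $\mathcal P_r$, so it equals $\mathcal P_r$. By (3.9), $F^{-1}(\mathcal P_r)$ lifts into a ball of radius $O(r)$ about $(x,p(x))$. Since $|\mathcal P_r|$ is comparable to $r^{m+2}$, the claim follows.

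*Claim 2: for almost every $h\in\mathbb H$, the conclusions hold at every point of $VI(hC,A)\cap U_-$.*

Define a proper, closed, convex function by $\phi(z)=\inf\{-t:(z,t)\in C\}$, and let $Z=(I+\partial\phi)^{-1}$. The triples $(z,t,p)$ with $(z,t)\in C$ and $(-p,1)\in N_C(z,t)$ are exactly the points
$$\kappa(\omega)=\big(Z\omega,\ -\phi(Z\omega),\ Z\omega-\omega\big),\qquad\omega\in\mathbb R^m.$$
The corresponding triples for $hC$ are the points $h\kappa(\omega)$.

Write $\kappa(\omega)^{-1}\kappa(\omega')=(z,t,p)$ and $\Delta\omega=\omega'-\omega$. The two subgradient inequalities give $\langle p,z\rangle\le t\le0$. Also $\|z\|,\|p\|\le\|\Delta\omega\|$, so $|t|\le\|\Delta\omega\|^2$. For almost every $\omega$ the derivative $Q=Z'(\omega)$ exists, and then
$$z=Q\Delta\omega+o(\|\Delta\omega\|),\qquad p=(Q-I)\Delta\omega+o(\|\Delta\omega\|).\tag{3.10}$$

Give $\Gamma_0\times\mathbb R^m$ the maximum metric and the product of $\mathfrak n$ with Lebesgue measure. Define
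$$\Psi(\xi,\omega)=\xi\,\kappa(\omega)^{-1}\in\mathbb H.$$
A point $x\in U_-$ solves the problem on $hC$ if and only if $h=\Psi((x,p(x)),\omega)$ for some $\omega$. With $\kappa=\kappa(\omega)$ and $\kappa'=\kappa(\omega')$, we have
$$\Psi(\xi',\omega')=\xi\,\eta\,\kappa^{-1},\qquad\eta=(\xi^{-1}\xi')(\kappa^{-1}\kappa')^{-1}.$$
On the ball of radius $5r$ about $(\xi,\omega)$ we have $[\eta]=O(r)$. By two-sided invariance of Lebesgue measure, the image of this ball has measure $O(r^{2m+2})$. Claim 1 shows that the function $\Theta$ of Lemma 2.3 is finite everywhere.

By (N) and the proof of Lemma 3.6, the pairs $(\xi,\omega)$ at which (3.7) or (3.10) fails form a null set for the product measure. Their image under $\Psi$ is therefore null.

At any other pair, the $(z,p)$-component of $\eta$ lies within $o(r)$ of the range of the linear map
$$(k,k')\mapsto\big(k-Qk',\ Mk-(Q-I)k'\big).$$
If $MQ+I-Q$ is singular, this range is a proper subspace, and $\Theta=0$. These pairs also have a null image.

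Hence, for almost every $h$, each solution $x^*\in U_-$ comes from a pair $(\xi,\omega)$ at which (3.7) and (3.10) hold and $MQ+I-Q$ is invertible.

Let $y\in hC$ and $\zeta\in N_{hC}(y)$, with $e(y)+\|Ay+\zeta\|$ small. Then $\zeta$ is a positive multiple of some $(-p',1)$, and
$$\|p(y)-p'\|=O(\|Ay+\zeta\|).$$
Moreover $(y,p')=h\kappa(\omega')$ with $\omega'$ close to $\omega$, so $\xi^{-1}(y,p')=\kappa^{-1}\kappa'$. Thus $e(y)=O(\|\Delta\omega\|)$. By (3.7) and (3.10),
$$p(y)-p'=(MQ+I-Q)\Delta\omega+o(\|\Delta\omega\|).$$
Invertibility gives $\|\Delta\omega\|=O(\|Ay+\zeta\|)$, which proves $(\mathrm E_e)$.

*Claim 3: the conclusions hold for almost every $g$.*

Let $\mathcal B$ be the set of maps $g$ for which they fail at some solution in $U_-$. Parabolic differentiability is a Borel condition, as one sees by testing with rational matrices. Being a solution, and satisfying $(\mathrm E_e)$ with a given integer $K$, are closed conditions on $(g,x^*)$. So $\mathcal B$ is the projection of a Borel set, and is universally measurable.

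Claim 2, applied to $gC$, shows that $\{h\in\mathbb H:hg\in\mathcal B\}$ is null for every $g$. By Fubini's theorem, $h^{-1}\mathcal B$ is null for almost every $h$. Hence $\mathcal B$ is null. □

**Theorem 3.8** *Let $d\ge2$ and assume (A1)–(A3). Suppose that $\|A\|$ is locally Lipschitz on $U$ and that $I+\nu$ satisfies (N) on $U$. For almost every invertible affine map $g$ such that $VI(gC,A)\ne\emptyset$ and $gC\subset U$, the solution $x^*$ is unique and every run on $gC$ has the following properties.*

(i) *We have $\limsup_n\|x_n-x^*\|^{1/n}<1$. Accuracy $\varepsilon$ is reached after $O(\log(1/\varepsilon))$ iterations and $O(\log^2(1/\varepsilon))$ evaluations of $A$.*

(ii) *Either (1.3) holds, or $\liminf_n\|x_{n+1}-x^*\|/\|x_n-x^*\|=0$.*

(iii) *Suppose also that $C$ has interior points and a $C^2$ boundary. If $\gamma$ lies outside a countable set depending only on $A$, $gC$, $f$ and $l$, then either (1.3) holds or $\|x_n-x^*\|^{1/n}\to0$.*

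*The exceptional set of maps $g$ depends only on $A$ and $C$.*

*Proof* Rename $gC$ as $C$. By Lemma 3.7, we may assume that $a\ne0$, that (3.6) holds at $x^*$, and that $(\mathrm E_e)$ holds. We make no other use of (N).

*Claim 1: $(\mathrm L_\varrho)$ and $(\mathrm E_\varrho)$ hold.* The first follows from (3.6), the Lipschitz continuity of $\|A\|$, and
$$\|Ax-Ay\|\le\big|\|Ax\|-\|Ay\|\big|+\|Ay\|\,\|\nu(x)-\nu(y)\|.$$
In particular, $\|Ay-a\|=O(\varrho(y))$. For $y\in C$ and $\zeta\in N_C(y)$,
$$0\le\langle a,y-x^*\rangle\le\langle a+\zeta,y-x^*\rangle\le\big(\|Ay+\zeta\|+O(\varrho(y))\big)e(y).$$
Young's inequality gives $\varrho(y)=O(e(y)+\|Ay+\zeta\|)$. So $(\mathrm E_e)$ implies $(\mathrm E_\varrho)$.

By Lemmas 3.2 and 3.4, the solution is unique and $x_n\to x^*$. We may assume that $x_n\ne x^*$ for all $n$. Write
$$e_n=e(x_n),\qquad\varrho_n=\varrho(x_n),\qquad r_n=\|x_n-y_n\|/\alpha_n.$$
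Fix $\bar\alpha>0$ with $\bar\alpha L<\mu$, and put $\underline\alpha=\min\{\gamma,l\bar\alpha\}$. Call step $n$ *long* if $\alpha_n\ge\underline\alpha$, and *short* otherwise.

*Claim 2: along the short steps, $e_n+r_n=o(\varrho_n)$ and $\varrho_n=o(\alpha_n)$.* The step $\alpha'=\alpha_n/l\le\min\{\gamma,\bar\alpha\}$ was rejected. Let $y'$ be its trial point. By Lemma 3.4(ii),
$$\|x_n-y'\|/\alpha'+\varrho(y')+e_n=o(\varrho_n).$$
Consequently,
$$\varrho_n^2=O\big(e_n^2+\|x_n-y'\|+\varrho(y')^2\big)=o(\varrho_n^2)+o(\alpha_n\varrho_n),$$
and so $\varrho_n=o(\alpha_n)$.

The trial point for a step $\alpha$ minimizes $\langle Ax_n,\cdot\rangle+D_f(\cdot,x_n)/\alpha$ over $C$. Adding the minimality inequalities for $\alpha_n$ and $\alpha'$ gives $D_f(y_n,x_n)\le D_f(y',x_n)$. Therefore $r_n=O(\|x_n-y'\|/\alpha')=o(\varrho_n)$.

*Claim 3: along all steps, $\varrho(y_n)+\varrho_{n+1}=O(r_n)$.* Along the long steps, (3.2) gives $r_n=O(e_n)$. Together with Claim 2, this shows that $r_n\to0$. By (3.4) and Claim 1,
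$$\varrho(y_n)+\|a+\zeta_n\|=O(r_n).$$
The optimality condition in Step 2 is
$$\nabla f(x_n)-\nabla f(x_{n+1})=\alpha_n(Ay_n+\lambda_n\zeta_n),\tag{3.11}$$
where $\lambda_n\ge0$ and $\lambda_n\langle\zeta_n,x_{n+1}-y_n\rangle=0$. By (3.3), $\|Ay_n+\lambda_n\zeta_n\|=O(r_n)$. Since $Ay_n\to a\ne0$ and $\zeta_n\to-a$, we get $\lambda_n\to1$. So $x_{n+1}$ lies on the boundary of $T_n$ for large $n$, and
$$|\langle a,x_{n+1}-y_n\rangle|=|\langle a+\zeta_n,x_{n+1}-y_n\rangle|=O(r_n^2).$$
Since also $\|x_{n+1}-y_n\|=O(r_n)$, the claim follows.

We have thus found a constant $c_1$ such that, for large $n$,
$$\begin{aligned}&\varrho_{n+1}\le c_1e_n&&\text{on long steps},\\&e_n+\varrho_{n+1}=o(\varrho_n)&&\text{on short steps}.\end{aligned}\tag{3.12}$$

*Proof of (i).* Let $\theta$ be as in Lemma 3.4(iii). Choose $\delta>0$ with $\theta_1:=\sqrt\theta+\sqrt2\,c_1\delta<1$, and put
$$\Phi_n=D_f(x^*,x_n)^{1/2}+\delta\varrho_n.$$
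On long steps with large $n$, we have $\Phi_{n+1}\le\theta_1\Phi_n$. On short steps, (3.2) and (3.12) give $\Phi_{n+1}=o(\Phi_n)$. This proves the linear rate.

By Claim 2, $\alpha_n\ge\min\{\underline\alpha,e_n\}$ for large $n$. So, as long as $e_n>\varepsilon$, each iteration uses $O(\log(1/\varepsilon))$ evaluations.

*Proof of (ii).* If (1.3) fails, there are infinitely many short steps. If all late steps are short, then $\varrho_{n+1}=o(\varrho_n)$. Hence $e_n^{1/n}\to0$, which forces $\liminf e_{n+1}/e_n=0$.

Otherwise a long step $n$ is followed by a short step infinitely often. For these $n$, (3.12) gives $e_{n+1}=o(\varrho_{n+1})=o(e_n)$.

*Proof of (iii).* Let $P$ be the orthogonal projection onto $a^\perp$. On $a^\perp$, define
$$H=P\nabla^2f(x^*),\qquad M_0=\|a\|PS,$$
and let $N\succeq0$ be $\|a\|$ times the derivative at $x^*$ of the outer unit normal of $\partial C$. Put
$$G(\alpha)=I-\alpha H^{-1}(M_0+N)(H+\alpha N)^{-1}(H-\alpha M_0).$$
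The function $\det G(\alpha)$ is rational and equals $1$ at $\alpha=0$. So it has finitely many zeros. Exclude the countably many $\gamma$ for which some $\gamma l^k$ is one of them. There are only finitely many long stepsizes, so there is $c_2>0$ with $\|G(\alpha)w\|\ge2c_2\|w\|$ for all of them.

If $\varrho_n/e_n\to\infty$, then (3.12) gives $\varrho_{n+1}=o(\varrho_n)$ on all steps. Hence $e_n^{1/n}\to0$.

Otherwise, choose $\Lambda\ge c_1/c_2$ such that $\varrho_n\le\Lambda e_n$ for infinitely many $n$. For large such $n$, the step is long by Claim 2. By Claim 3, the components of $x_n-x^*$, $y_n-x^*$ and $x_{n+1}-x^*$ along $a$ are $O(e_n^2)$. Let $\bar x,\bar y,\bar x_+$ be the projections of these three vectors onto $a^\perp$.

Apply $P$ to (3.1) and (3.11). Using (3.6), $\zeta_n\to-a$ and $\lambda_n\to1$, we obtain
$$H(\bar x-\bar y)=\alpha_n(M_0\bar x+N\bar y)+o(e_n),$$
$$H(\bar x-\bar x_+)=\alpha_n(M_0+N)\bar y+o(e_n).$$
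Thus $\bar x_+=G(\alpha_n)\bar x+o(e_n)$, and $e_{n+1}\ge c_2e_n$ once $n$ is large enough. By (3.12),
$$\varrho_{n+1}\le c_1e_n\le\Lambda e_{n+1}.$$
By induction all later steps are long, so (1.3) holds. □

Condition (N) can be dropped if "almost every" refers to the position of the solution and the feasible set is curved. Call $C$ *strongly convex* if there is $c>0$ such that
$$\langle\zeta,y-y'\rangle\ge c\|\zeta\|\,\|y-y'\|^2\qquad\text{for all }y,y'\in C,\ \zeta\in N_C(y).$$
Ellipsoids are examples.

**Corollary 3.9** *Let $d\ge2$, assume (A2) and (A3), and let $\|A\|$ be locally Lipschitz on $U$. There is a null set $\mathcal N$, depending only on $A$, such that conclusions (i)–(iii) of Theorem 3.8 hold on every strongly convex closed convex set $C$ having a solution $x^*\in U\setminus\mathcal N$.*

*Proof* Let $\mathcal N$ be the exceptional set of Lemma 3.6. For $y\in C$, pseudo-monotonicity gives $\langle Ay,y-x^*\rangle\ge0$. Hence, for $\zeta\in N_C(y)$,
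$$c\|\zeta\|e(y)^2\le\langle Ay+\zeta,y-x^*\rangle\le\|Ay+\zeta\|\,e(y).$$
When $e(y)+\|Ay+\zeta\|$ is small, $\|\zeta\|\ge\|a\|/2$. So $(\mathrm E_e)$ holds, and the proof of Theorem 3.8 applies. □

**Remark 3.10** The assumption on $\|A\|$ is a normalization. If $A$ has no zeros, replace it by $\nu$. Otherwise replace it by $\operatorname{dist}(\cdot,A^{-1}(0))\,\nu$, extended by zero. This preserves (A2), the direction field and every solution set.

## 4 Illustrations

The first example satisfies the conditions of Theorem 3.5 without being Lipschitz on any open set.

**Example 4.1** Let $b:\mathbb R\to\mathbb R$ be increasing and locally absolutely continuous. Suppose that $b'\in L^s_{\rm loc}$ for some $s>d$, and that $b'$ is essentially unbounded on every interval. Let $B$ be a matrix with $\langle Bx,x\rangle\ge0$ for all $x$, and put
$$Ax=(b(x^1),\dots,b(x^d))+Bx.$$
Then $A$ is monotone and is Lipschitz on no open set. Since $I+A\in W^{1,s}_{\rm loc}$, condition (N) holds.

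The second example shows that, without (N), both (1.3) and the linear rate can fail on almost every problem. It uses a standard singular doubling measure; the first such measures are due to Beurling and Ahlfors [2].

**Example 4.2** Give each interval $[k,k+1]$, $k\in\mathbb Z$, mass $1$. Divide the mass of each triadic interval among its thirds in the proportions $\frac14,\frac12,\frac14$. Let $b$ be a distribution function of the resulting measure. It is an increasing homeomorphism of $\mathbb R$.

Adjacent triadic intervals of equal length have mass ratio at most $2$. So the measure is doubling, and there is $\theta\in[\frac12,1)$ with
$$|b(s+h/2)-b(s)|\le\theta|b(s+h)-b(s)|\qquad\text{for all }s,h.\tag{4.1}$$
The measure is singular, by the law of large numbers for ternary digits. Hence $b'=+\infty$ at $b^{-1}(q_1)$ for almost every $q_1$.

Take $C=\mathbb R^2$, $f=\frac12\|\cdot\|^2$ and the strictly monotone operator $A(s,t)=(b(s),t)$. Fix $q=(q_1,q_2)$ with such a $q_1$, and run the algorithm for $A-q$. Start at any point that differs from the solution in both coordinates. We show that
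$$\frac1n\sum_{j\le n}\alpha_j\to0,\qquad\|x_n-x^*\|^{1/n}\to1.$$

Translate so that $x^*=0$ and $q=0$. We treat $s_1>0$; the other sign is symmetric. The iteration is
$$s_n'=s_n-\alpha_nb(s_n),\qquad s_{n+1}=s_n-\alpha_nb(s_n'),\qquad t_{n+1}=(1-\alpha_n+\alpha_n^2)t_n.$$
There are three cases.

* If $s_n'\ge s_n/2$, then $s_{n+1}\ge s_n'\ge s_n/2$.
* If $0<s_n'<s_n/2$, then (4.1) gives $\alpha_nb(s_n')\le\theta\alpha_nb(s_n)\le\theta s_n$.
* If $s_n'\le0$, then $s_{n+1}\ge s_n$.

So $s_{n+1}\ge(1-\theta)s_n>0$ always.

Fix $\delta>0$. We know that $s_n\to0$, by Lemma 3.2, and that $b(s)/s\to\infty$ as $s\to0$. Hence $s_n'\le-s_n$ for large $n$ with $\alpha_n\ge\delta$. Along these indices,
$$s_{n+1}/s_n\ge\delta\,b(s_n')/s_n'\to\infty.$$
Since $s_n$ is bounded and all ratios $s_{n+1}/s_n$ are at least $1-\theta$, these indices have density zero. This proves the first limit. The second follows from $1-\alpha+\alpha^2\ge e^{-2\alpha}$.

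The last example shows that Theorem 3.8 covers operators with no Euclidean differentiability at all. It also shows that the theorem cannot be strengthened to stability. Fractal intrinsic graphs of a similar kind were constructed by Kirchheim and Serra Cassano [11].

**Example 4.3** Let $d=2$ and $\chi(s)=\max\{1-|s|,0\}$. Put $m_j=1$ for even $j$ and $m_j=2$ for odd $j$. Define
$$\varphi(z,t,p)=\sum_{j\in\mathbb Z}\chi(p-j)\cos\big(m_j(t-jz)\big).$$
Then $|\varphi|\le1$, and $\varphi$ is $2$-Lipschitz in $p$. For $|p-j|\le1$ we have
$$|\Delta t-j\Delta z|\le|\Delta t-p\Delta z|+|\Delta z|.$$
It follows that $|\varphi(\xi')-\varphi(\xi)|\le2[\xi^{-1}\xi']$. With $r_k=4^{-k^2}$, put
$$\Phi(z,t,p)=\sum_{k\ge1}2^{-k-2}r_k\,\varphi(z/r_k,\ t/r_k^2,\ p/r_k).$$
Then $|\Phi(\xi')-\Phi(\xi)|\le\frac12[\xi^{-1}\xi']$. So the equation $p=z+\Phi(z,t,p)$ has a unique solution $p(z,t)$. Writing $\tau=\Delta t-p\Delta z$, we have
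$$|\Delta p-\Delta z|\le\tfrac12\big(|\Delta z|+|\Delta p|+|\tau|^{1/2}\big).\tag{4.2}$$
In particular $|\Delta p|\le3|\Delta z|+|\tau|^{1/2}$, so $p$ is continuous. Let
$$A=\nu=(p,-1)/\sqrt{1+p^2}.$$

*The operator is pseudo-monotone.* A violation would mean that $\Delta p\,\Delta z<\tau\le0$. Then $|\Delta p-\Delta z|=|\Delta p|+|\Delta z|>0$ and $|\tau|^{1/2}\le\frac12(|\Delta p|+|\Delta z|)$. This contradicts (4.2).

*The map $F=I+\nu$ satisfies (N).* Transfer Lebesgue measure to $\Gamma_0$ through $\pi$. By the bound on $|\Delta p|$, a small ball $B(\xi,r)$ in $\Gamma_0$ has measure at least $cr^3$, with $c>0$ depending on $\xi$. Since $\langle\nu,\Delta\nu\rangle=-\frac12\|\Delta\nu\|^2$, the map $F\circ\pi$ sends $B(\xi,5r)$ into a rectangle with sides $O(r)$ and $O(r^2)$. Now apply Lemma 2.3.

*The operator is not Lipschitz at any point.* Fix $(z,t)$ and $p=p(z,t)$. As a function of its second variable, $\varphi$ has period $2\pi$, mean zero and mean square at least $\frac14$. So there is $s_k\in(0,2\pi r_k^2]$ such that replacing $t$ by $t+s_k$ changes the $k$th term of $\Phi$ by at least $2^{-k-3}r_k$.

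The earlier terms change by $O(r_k^2/r_{k-1})$ in total, and the later terms by $O(2^{-k}r_{k+1})$. Both quantities are $o(2^{-k}r_k)$. Since $\Phi$ is $\frac12$-Lipschitz in $p$, it follows that
$$|p(z,t+s_k)-p(z,t)|\ge2^{-k-4}r_k\quad\text{for large }k.$$
The ratio of the right side to $s_k$ tends to infinity.

Thus no positive multiple of $A$ is differentiable at any point. Nevertheless, Theorem 3.8 gives linear convergence on almost every affine image of any nonempty compact convex set. On the other hand, Lemma 3.3 shows that the line search is stable on no convex body with a $C^2$ boundary.

## 5 Conclusion

For continuous monotone operators on $\mathbb R^d$ and strongly convex $C^2$ kernels, stability of the Armijo line search on almost every perturbed problem is equivalent to Lusin's condition for $I+A$. It brings linear convergence with it. For pseudo-monotone operators with locally Lipschitz length, Lusin's condition for $I+A/\|A\|$ gives linear convergence on almost every affine image of the feasible set that contains a solution and no zero of $A$.

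The rates are asymptotic, and their constants depend on the problem and the run. We have not proved that (N) is necessary in Theorem 3.8, and we make no claim in infinite dimensions.
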